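\documentclass{article}
\usepackage{fullpage,hyperref,booktabs}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage{algorithm,algpseudocode}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MaxDelay}{\textsc{MaxDelay}}
\newcommand{\DelayTest}{\textsc{DelayTest}}
\newcommand{\AboveThresh}{\textsc{AboveThresh}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Price of Stopping Privately:\\ A Sharp Wald Inequality and an Optimal Stopping Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{sequential test} lets the data decide how many observations are taken, so its stopping time, as well as its verdict, can disclose information about participants. Zhang, Mei and Cummings proposed a test that protects both, at a cost of order $1/\eps$ in expected sample size. Later work identified the rate at which a private test can accumulate evidence in the long run. Trials, however, are run at fixed error levels such as $0.05$, where that rate does not determine the sample size.

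We show that Wald's lower bound acquires an additional term $\eps/\sinh\eps$ under $\eps$-differential privacy, and that this constant is the best possible for every $\eps$. The matching construction is a new private stopping rule, which is exactly optimal on every binary input stream simultaneously. For any two hypotheses at total variation distance $\tau$, it follows that the best level-$\alpha$ test of power one takes $(\log(1/\alpha)+1)/(\eps\tau)$ observations as $\eps\to0$, with an error of at most $\alpha^2+o(1)$ in the numerator. At $\alpha=0.05$ the numerator lies between $3.993$ and $3.996$; the best earlier lower bound was $2.995$. The same formula governs two-sided tests with small errors. When both errors are $0.05$, sequential sampling saves at most $22\%$ of the observations under strong privacy.
\end{abstract}

\section{Introduction}

A statistician who tests $H_0$ against $H_1$ on a stream of observations can stop as soon as the evidence is convincing. The benefit is measured by four numbers: the Type I error $\alpha$, the Type II error $\beta$, and the expected sample sizes $\E_0[T]$ and $\E_1[T]$.

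Without privacy, the relation between these numbers is well understood. Wald \cite{Wal45} showed that $\E_1[T]$ is at least the information that the verdict must carry, divided by the information in one observation. His sequential probability ratio test (SPRT) attains this bound apart from the overshoot of its last step, and it is exactly optimal \cite{WW48}. When each observation carries little information, the overshoot is typically negligible, and Wald's bound is an accurate design formula at every error level.

When the observations are patient records, one would like the stopping time and the verdict to be \emph{differentially private} \cite{DMNS06}. Zhang, Mei and Cummings \cite{ZMC22} asked for guarantees on the same four numbers under this constraint. Their algorithm \textsc{PrivSPRT} adds Gaussian noise to the SPRT. Its sample size bound contains a privacy term of order $1/\eps$, and its R\'enyi privacy bound grows with the expected stopping time. They found that the purely private version, with Laplace noise, performs poorly, and they left its analysis open.

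This paper asks how small the coefficient of $1/\eps$ can be made by any algorithm. Strong privacy allows each observation to contribute very little information, so one might expect the private analogue of Wald's bound to be accurate. We show that it is not. A private test must collect about one more nat of evidence than its verdict carries, and a suitable test needs essentially no more than that.

\subsection{Our contribution}

Write $\tau$ for the total variation distance between the hypotheses, $\kl$ for the binary relative entropy, and $c=\eps/\sinh\eps$. Our main lower bound (Theorem \ref{thm.lower}) says that every $\eps$-differentially private test with $\alpha\le(1-\beta)/2$ satisfies
\begin{equation}\label{eq.main}
\eps\tau\,\E_1[T]\ \ge\ \kl(1-\beta,\alpha)+c\Big(1-\beta-\frac{\alpha^2}{1-\beta}\Big).
\end{equation}
The second term is new. It is of the same order in $\eps$ as the first, so it changes the leading coefficient. The bound persists as $\eps\to0$ under $(\eps,\delta)$-privacy with $\delta=o(\eps)$ (Theorem \ref{thm.approx}). For fixed $\eps$ and small errors, the term $c$ can be added to the best known lower bound whenever privacy reduces the rate at all (Theorem \ref{thm.rate}).

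To match these bounds we construct a stopping rule, \MaxDelay, that reads a stream of bits. The analyst prescribes the law of the stopping time on the all-zero stream. Among all $\eps$-private rules with that law, \MaxDelay\ maximizes the probability of continuing, at every time and on every stream (Theorems \ref{thm.priv} and \ref{thm.opt}). The resulting test has power one and, for $\eps\le\tau$,
\[
\eps\tau\,\E_1[T]\ \le\ \big(1+3\sqrt{\eps/\tau}\big)^2\big(\log(1/\alpha)+1\big)
\]
(Theorem \ref{thm.sample}). No assumption on the likelihood ratio is needed. For a natural class of hypotheses, our bounds determine the optimal sample size to within one observation as $\alpha\to0$, for every $\eps$ (Theorem \ref{thm.nested}). Two copies of the test can share one privacy budget, which attains the formula under both hypotheses at once when the errors are small (Theorem \ref{thm.two}).

\subsection{Related work}

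Michel, Basu and Kaufmann \cite{MBK25} calibrated Laplace and Gaussian versions of the private SPRT and proved \eqref{eq.main} without its second term. Their Laplace test is optimal up to a constant factor for close Bernoulli hypotheses and small errors. The strongest earlier lower bound that we know is due to Jacobsen, Gonzalez, Brown, Fawaz and Ramdas \cite{JGB26}, and is stated as Theorem \ref{thm.known} below. They identify the optimal long-run rate and match it up to a multiplicative factor beyond a minimal sample size. We use their coupling through an intermediate distribution, which builds on the coupling arguments of \cite{ASZ18,CKM19}. Our new step replaces group privacy by a sharper inequality (Lemma \ref{lem.chain}).

For fixed samples, mechanisms that are optimal in a simultaneous sense are known for counts \cite{GRS09} and binomial tests \cite{AS18}, and they fail to exist for many other queries \cite{BN10}. The closest precedent for \MaxDelay\ is the work of Gu et al.\ \cite{GZG23}, who obtain stochastically optimal mechanisms by iterating one extremal map. That map (our $\psi_1$) and the monotone induction used to prove optimality come from their work. Their output law depends on the distance from the whole database to a boundary. A stopping rule cannot look ahead, so our map has to change with the past data. Neighboring streams then undergo different maps, and privacy requires a new argument.

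\section{Preliminaries}

We fix notation for sequential tests in Section \ref{s.seq} and recall the privacy definitions and the known lower bound in Section \ref{s.dp}.

\subsection{Sequential hypothesis testing}\label{s.seq}

Under $H_j$, the stream $x=(x_1,x_2,\ldots)$ is i.i.d.\ from a distribution $P_j$ with density $f_j$ on a standard Borel space. Let $\tau=\TV(P_0,P_1)>0$. Fix a set $B$ with $P_0(B)-P_1(B)=\tau$, such as $\{f_0>f_1\}$, and let $p=P_1(B)$. Logarithms are natural, and $\kl(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$.

A \emph{sequential test} assigns to each stream $x$ a distribution $\mathcal M(x)$ on outcomes. An outcome is either a pair $(T,d)\in\{0,1,\ldots\}\times\{0,1\}$ or $T=\infty$. The probability of $(t,d)$ must be a measurable function of $x_1,\ldots,x_t$. Any such family can be run online using one independent uniform random variable. A \emph{stopping rule} is defined in the same way, without $d$.

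The verdict $d=1$ rejects $H_0$. A test has \emph{errors at most $(\alpha,\beta)$} if $\Pr_0[d=1]\le\alpha$ and $\Pr_1[d=1]\ge1-\beta$. We always assume $0<\alpha<1$, $\beta\ge0$ and $\alpha+\beta\le1$. Tests with $\beta=0$ are said to have \emph{power one} \cite{Rob70}; they may run forever under $H_0$.

\subsection{Differential privacy}\label{s.dp}

\begin{definition}[Differential Privacy \cite{DMNS06,DR14}]
A test or stopping rule is \emph{$(\eps,\delta)$-DP} if $\mathcal M(x)(E)\le e^\eps\mathcal M(x')(E)+\delta$ for all sets $E$ of outcomes and all streams $x,x'$ that differ in one entry. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
\end{definition}

An $\eps$-DP mechanism satisfies R\'enyi differential privacy of every order $\omega>1$ with parameter $\omega\eps^2/2$ \cite{BS16}. Our tests are therefore also private in the sense used in \cite{ZMC22}, with no dependence on the stopping time. Throughout, $\eps>0$ and
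\[
\lambda=e^\eps,\qquad c=\frac{\eps}{\sinh\eps}=\frac{2\eps}{\lambda-1/\lambda}\in(0,1).
\]
Note that $c\to1$ as $\eps\to0$.

\begin{theorem}[Known Lower Bound {\cite[Theorem 2.2, Proposition 3.1]{JGB26}}]\label{thm.known}
The infimum $\mathfrak R_\eps=\inf_Q\{\KL(Q\|P_0)+\eps\TV(Q,P_1)\}$ over distributions $Q$ is attained. An $\eps$-DP test with bounded stopping time and error probabilities $\alpha,\beta$ satisfies $\mathfrak R_\eps\,\E_1[T]\ge\kl(1-\beta,\alpha)$.
\end{theorem}

Our test will use the rate
\[
\kappa=-\log\E_0\big[\lambda^{\,p-\mathbf 1\{x_1\in B\}}\big].
\]
It satisfies
\begin{equation}\label{eq.kappa}
\eps\tau-\eps^2/8\ \le\ \kappa\ \le\ \mathfrak R_\eps\ \le\ \eps\tau .
\end{equation}
The first inequality is Hoeffding's lemma. The second follows from the Donsker--Varadhan inequality $\KL(Q\|P_0)\ge\eps(p-Q(B))+\kappa$. For the third, take $Q=P_0$. Thus, as $\eps\to0$, Theorem \ref{thm.known} gives exactly the first term of \eqref{eq.main}.

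\section{Optimal Private Sequential Testing}

Section \ref{s.alg} describes the stopping rule and the test built from it. Section \ref{s.thm} states their guarantees and the matching lower bounds. All proofs are in Appendix \ref{app}.

\subsection{\MaxDelay\ algorithm}\label{s.alg}

The rule reads bits $z_1,z_2,\ldots$, where a one is a reason to keep sampling. It also takes a \emph{schedule}, which is a nonincreasing function $S:\{0,1,\ldots\}\to[0,1]$. The value $S(t)$ is the desired probability that $T>t$ on the all-zero stream. We set $S(-1)=1$.

Picture the unit interval cut at the points $S(t)$, with one piece for each stopping time and the later times on the left. When a one arrives, the pieces for past times are already fixed, and the others fill some interval $[0,N]$. We stretch the left part of this interval and shrink its right part, as far as privacy allows:
\[
\psi_N(r)=\begin{cases}\min\{\lambda r,\ N-(N-r)/\lambda\},&0\le r\le N,\\ r,&N\le r\le1.\end{cases}
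\]
This is an increasing bijection of $[0,1]$ with $r\le\psi_N(r)\le\lambda r$. Its slope is $\lambda$ below $N/(1+\lambda)$, then $1/\lambda$ up to $N$, and then $1$. Algorithm \ref{alg} composes these maps, using $O(t)$ arithmetic operations at time $t$.

\begin{algorithm}[ht]
\caption{Maximal Private Delay: \MaxDelay$(z,S,\eps)$}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} bit stream $z$, schedule $S$, privacy parameter $\eps$
\State Draw $V$ uniformly from $(0,1)$
\State Let $R_0$ be the identity map on $[0,1]$, $N_0=S(0)$, and $t=0$
\While{$V<N_t$}
\State Increase $t$ by one and read $z_t$
\State Let $R_t=\psi_{N_{t-1}}\circ R_{t-1}$ if $z_t=1$, and $R_t=R_{t-1}$ otherwise
\State Let $N_t=R_t(S(t))$
\EndWhile
\State Output $T=t$
\end{algorithmic}
\end{algorithm}

To obtain a test, we need to choose the bits and the schedule. Let $C_t$ be the number of $x_1,\ldots,x_t$ that lie in $B$, and put
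\begin{equation}\label{eq.bits}
D(t)=\max_{0\le s\le t}\big(C_s-\lfloor ps\rfloor\big),\qquad z_t=D(t)-D(t-1)\in\{0,1\}.
\end{equation}
The number of ones, $D(t)$, grows like $\tau t$ under $H_0$ and has mean $O(\sqrt t)$ under $H_1$. Assume $\kappa>0$. With $L=\log(1/\alpha)$, define for $u\in(0,1)$
\begin{equation}\label{eq.sched}
K(u)=\min\Big\{k\in\{0,1,\ldots\}:\lambda^ku\ge\frac1{1+\lambda}\Big\},\qquad
\theta(u)=\Big\lceil\frac{L+2\eps K(u)}{\kappa}\Big\rceil .
\end{equation}
Let $S(t)$ be the length of $\{u:\theta(u)>t\}$. The test \DelayTest$(\alpha)$ runs \MaxDelay\ with these bits and this schedule, and rejects $H_0$ when it halts.

The schedule has a simple explanation. Under $H_0$, the piece near $u$ is stretched at most $K(u)$ times before it starts to shrink, and as many further steps undo the stretching. This detour costs $2\eps K(u)$ nats, and its average over $u$ is exactly $c$.

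\paragraph{Comparison with \AboveThresh.}
The tests of \cite{ZMC22,MBK25} follow the \AboveThresh\ template \cite{DR14}, which divides the privacy budget between a noisy threshold and noisy queries. \MaxDelay\ makes no such division. Theorem \ref{thm.opt} shows that no $\eps$-DP version of that template, with any noise distributions, can do better on bit streams.

\subsection{Theoretical results on privacy, optimality, and sample size}\label{s.thm}

\paragraph{Privacy.}
The map applied at time $i$ already uses the entire budget of the $i$th bit. That bit also changes $N_t$ for $t\ge i$, and with it all the later maps. We show that these later changes never push a probability ratio outside $[1/\lambda,\lambda]$.

\begin{restatable}[Privacy]{theorem}{privacy}\label{thm.priv}
\MaxDelay\ is $\eps$-DP for every schedule, and \DelayTest\ is $\eps$-DP.
\end{restatable}

\paragraph{Optimality.}
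One might expect a trade-off between delaying on one stream and delaying on another. There is none.

\begin{restatable}[Optimality]{theorem}{optimality}\label{thm.opt}
Let $\tilde T$ be an $\eps$-DP stopping rule on bit streams with $\Pr[\tilde T>t\mid 0,0,\ldots]\le S(t)$ for all $t$. Let $T$ be the output of \MaxDelay\ with schedule $S$. Then $\Pr[\tilde T>t\mid z]\le\Pr[T>t\mid z]$ for all $z$ and $t$.
\end{restatable}

\paragraph{Sample size and error rates.}
The Type I error is controlled by a bound on the slope of $R_t$, so neither an overshoot analysis nor Monte Carlo calibration is needed.

\begin{restatable}[Sample Size]{theorem}{samplesize}\label{thm.sample}
If $\kappa>0$, then \DelayTest$(\alpha)$ has errors at most $(\alpha,0)$. If $p=0$, then $\E_1[T]\le(\log(1/\alpha)+c)/\kappa+1$. For any $p$, if $\eps\le\tau$, then $\kappa>0$ and
\[
\eps\tau\,\E_1[T]\le\big(1+3\sqrt{\eps/\tau}\big)^2\big(\log(1/\alpha)+1\big).
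\]
\end{restatable}

For $0<\beta<1-\alpha$, one can accept $H_0$ at time zero with probability $\beta$, and otherwise run \DelayTest$(\alpha/(1-\beta))$. This has errors at most $(\alpha,\beta)$, and
\begin{equation}\label{eq.upper}
\limsup_{\eps\to0}\ \eps\tau\,\E_1[T]\le(1-\beta)\Big(\log\frac{1-\beta}\alpha+1\Big).
\end{equation}

\paragraph{Lower bounds.}
Group privacy allows each changed observation to lower the probability of an outcome by a factor $\lambda$. Probabilities sum to one, however, so some outcomes must become more likely, and only outcomes that have not yet occurred can do so. Keeping track of this mass gives the additional term. Bounds on $\E_0[T]$ follow by exchanging the hypotheses.

\begin{restatable}[Private Wald Inequality]{theorem}{lowerbound}\label{thm.lower}
If $\alpha\le(1-\beta)/2$, then every $\eps$-DP test with errors at most $(\alpha,\beta)$ satisfies
\[
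\eps\tau\,\E_1[T]\ge\kl(1-\beta,\alpha)+c\Big(1-\beta-\frac{\alpha^2}{1-\beta}\Big).
\]
\end{restatable}

Let $n^*(\eps,\alpha,\beta)$ be the infimum of $\E_1[T]$ over $\eps$-DP tests with errors at most $(\alpha,\beta)$. By Theorems \ref{thm.sample} and \ref{thm.lower}, for every pair of hypotheses and every $\alpha\le1/2$,
\[
\log\frac1\alpha+1-\alpha^2\ \le\ \liminf_{\eps\to0}\eps\tau\,n^*(\eps,\alpha,0)\ \le\ \limsup_{\eps\to0}\eps\tau\,n^*(\eps,\alpha,0)\ \le\ \log\frac1\alpha+1 .
\]
Allowing a small $\delta$, as one does when using Gaussian noise, does not change this.

\begin{restatable}[Approximate Privacy]{theorem}{approximate}\label{thm.approx}
Fix $P_0,P_1$ and $\alpha<(1-\beta)/2$. Let $\eps\to0$ with $\delta=o(\eps)$. Any $(\eps,\delta)$-DP tests with errors at most $(\alpha,\beta)$ satisfy
$\liminf\eps\tau\,\E_1[T]\ge\kl(1-\beta,\alpha)+1-\beta-\alpha^2/(1-\beta)$.
\end{restatable}

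When $\eps$ is not small, $\mathfrak R_\eps$ can be much less than $\eps\tau$. The additional term is present at this sharper rate as well.

\begin{restatable}[Every Privacy Level]{theorem}{everylevel}\label{thm.rate}
Let $\KL(Q\|P_0)<\infty$ and $w=\TV(Q,P_1)$. Every $\eps$-DP test with errors at most $(\alpha,\beta)$ satisfies, for every integer $n\ge0$,
\[
\big(\KL(Q\|P_0)+\eps w\big)\E_1[T]\ge\kl(1-\beta,\alpha)+c\big(1-(\alpha+\beta)\lambda^n-(1-w+w/\lambda)^n\big).
\]
In particular, if $\mathfrak R_\eps<\KL(P_1\|P_0)$, then $\mathfrak R_\eps\,n^*(\eps,\alpha,\beta)\ge\kl(1-\beta,\alpha)+c-o(1)$ as $\alpha,\beta\to0$.
\end{restatable}

To see that $c$ is the right constant, call the hypotheses \emph{nested} if $P_1(B)=0$ and $P_0=(1-\tau)P_1+\tau P_B$ for a distribution $P_B$ on $B$. An example is a binary adverse event that has probability $\tau$ under $H_0$ and cannot occur under $H_1$.

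\begin{restatable}[Nested Hypotheses]{theorem}{nested}\label{thm.nested}
For nested hypotheses and any fixed $\eps>0$, we have $\mathfrak R_\eps=\kappa$ and, as $\alpha\to0$,
\[
-o(1)\ \le\ n^*(\eps,\alpha,0)-\frac{\log(1/\alpha)+c}{\kappa}\ \le\ 1 .
\]
Moreover, for any $\eps$-DP test of power one, there is a schedule with which \MaxDelay, run on the bits $\mathbf 1\{x_t\in B\}$, has the same law of $T$ under $H_1$ and no larger Type I error.
\end{restatable}

Since $\kappa\to0$ as $\tau\to0$, the constant $c$ in Theorem \ref{thm.rate} cannot be increased for any $\eps$.

\paragraph{Two-sided tests.}
A trial should also stop quickly under $H_0$. Composing two tests of power one would double the privacy parameter. We avoid this by showing that, after truncation, there is no stream on which both tests are likely to halt.

\begin{restatable}[Two-Sided Tests]{theorem}{twosided}\label{thm.two}
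Fix $P_0,P_1$ and $\alpha,\beta>0$ with $\gamma=\max\{\alpha,\beta\}^{1/4}\le1/6$. For all small $\eps$ there is an $\eps$-DP test with errors at most $(\alpha,\beta)$, and these tests satisfy
\[
\limsup_{\eps\to0}\eps\tau\,\E_1[T]\le\log\frac1\alpha+1+\Delta,\qquad
\limsup_{\eps\to0}\eps\tau\,\E_0[T]\le\log\frac1\beta+1+\Delta,
\]
where $\Delta=O\big(\gamma\log\frac1{\alpha\beta}\big)$ with an absolute constant.
\end{restatable}

By Theorem \ref{thm.lower}, both bounds are optimal up to $O(\gamma\log\frac1{\alpha\beta})$. This quantity tends to zero when, for example, $\alpha=\beta\to0$.

\section{Numerical Results}

Table \ref{tbl} evaluates our formulas in the limit $\eps\to0$. The entries hold for every pair of hypotheses and involve no simulation. As a benchmark, consider the fixed-sample test that compares $C_n+\mathrm{Lap}(1/\eps)$ with $(p+\tau/2)n$. If $\eps\tau n\to s$, then by the law of large numbers both its errors tend to $e^{-s/2}/2$. So the coefficient $s=2\log\frac1{2\alpha}$ suffices for $\alpha=\beta$.

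\begin{table}[ht]
\centering
\caption{Coefficient of $1/(\eps\tau)$ in $\E_1[T]$ as $\eps\to0$. Lower bounds are rounded down and upper bounds up. The last column bounds the saving of any sequential test over the best fixed-sample test.}\label{tbl}
\medskip
\begin{tabular}{ll|c|cc|cc}
\toprule
$\alpha$&$\beta$&Earlier lower bound&Lower bound&Upper bound&Fixed&Saving\\
&&(Theorem \ref{thm.known})&(Theorem \ref{thm.lower})&\eqref{eq.upper}&sample&at most\\
\midrule
0.05&0&2.995&3.993&3.996&--&--\\
0.1&0.1&1.757&2.646&2.878&3.219&18\%\\
0.05&0.05&2.649&3.597&3.748&4.606&22\%\\
0.01&0.01&4.503&5.493&5.540&7.825&30\%\\
0.001&0.001&6.892&7.891&7.899&12.430&37\%\\
\bottomrule
\end{tabular}
\end{table}

At the same four error levels, the non-private SPRT for the drift of a Brownian motion saves $46\%$, $51\%$, $58\%$ and $64\%$ \cite{DEW26}. The earlier lower bound left room for a saving of $42\%$ at $\alpha=\beta=0.05$. The table shows that about half of that is unattainable.

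Two questions remain open. The first is the exact two-sided optimum at conventional error levels, since \eqref{eq.upper} controls only $\E_1[T]$ and Theorem \ref{thm.two} needs small errors. At $\alpha=\beta=0.05$, the coefficient of $\max\{\E_0[T],\E_1[T]\}$ lies between $3.59$ and $4.03$. For the upper value, take a block with $\eps\tau n\to3.46$ and compute $\eps(C_n-pn)+\mathrm{Lap}(1)$. Reject below $1$, accept above $2.46$, and otherwise repeat on a new block. In the limit, a block gives the right verdict with probability $1-e^{-1}/2$ and the wrong one with probability $e^{-2.46}/2$, so the errors are below $0.05$ and the coefficient is below $4.03$. The second question is the optimal coefficient under R\'enyi privacy of one fixed finite order, which our lower bounds do not cover.

\appendix

\section{Omitted Proofs}\label{app}

Each theorem is repeated before its proof.

\subsection{Proof of privacy}

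\privacy*
\begin{proof}
Since $\psi_N(N)=N$, we have $N_t\le R_t(S(t-1))=N_{t-1}$. Hence
\begin{equation}\label{eq.law}
\Pr[T>t\mid z]=N_t,\qquad \Pr[T=t\mid z]=R_t(S(t-1))-R_t(S(t)).
\end{equation}
Let $z$ and $\bar z$ differ only at time $i$, with $z_i=0$ and $\bar z_i=1$. Bars will denote the run on $\bar z$. The map $h_t=\bar R_t\circ R_t^{-1}$ is an increasing piecewise linear bijection of $[0,1]$, and $\bar N_t=h_t(N_t)$. For $t<i$ it is the identity. We claim that for $t\ge i$,
\begin{itemize}
\item[(a)] all slopes of $h_t$ lie in $[1/\lambda,\lambda]$;
\item[(b)] $h_t(r)=\lambda r$ for $r\le N_t/(1+\lambda)$.
\end{itemize}
Both hold at $t=i$, since $h_i=\psi_{N_{i-1}}$ and $N_i\le N_{i-1}$. Let $t>i$ and assume them at time $t-1$. If $z_t=0$, then $h_t=h_{t-1}$ and $N_t\le N_{t-1}$, so they persist.

Suppose $z_t=1$. Write $h=h_{t-1}$, $N=N_{t-1}$, $\bar N=h(N)$, $m=N/(1+\lambda)$ and $\bar m=\bar N/(1+\lambda)$. By (a), $\bar N\le\lambda N$. By (a) and (b), $\bar N\ge\lambda m+(N-m)/\lambda=N$. Therefore
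\begin{equation}\label{eq.kinks}
m\le\bar m\le\lambda m .
\end{equation}
We have $h_t\circ\psi_N=\psi_{\bar N}\circ h$. So, apart from finitely many $r$, the slope of $h_t$ at $\psi_N(r)$ is
\[
\frac{h'(r)\,\psi_{\bar N}'(h(r))}{\psi_N'(r)} .
\]
There are three cases.
\begin{itemize}
\item If $r<m$, then $h'(r)=\lambda=\psi_N'(r)$, and the expression is a slope of $\psi_{\bar N}$.
\item If $m<r<N$, then $\bar m\le\lambda m=h(m)<h(r)<\bar N$. Both maps $\psi$ have slope $1/\lambda$, and the expression is $h'(r)$.
\item If $r>N$, then $h(r)>\bar N$. Both maps $\psi$ have slope $1$, and the expression is $h'(r)$.
\end{itemize}
This proves (a). For (b), let $r\le m$. Then $\psi_N(r/\lambda)=r=h(r/\lambda)$, so $h_t(r)=\psi_{\bar N}(r)$. This equals $\lambda r$ because $r\le\bar m$ by \eqref{eq.kinks}. Since $N_t\le N$, the claim follows.

By \eqref{eq.law} and (a), the probabilities of $T=t$ on the two streams are within a factor $\lambda$. So are $N_t$ and $\bar N_t$, and letting $t\to\infty$ handles $T=\infty$. Thus \MaxDelay\ is $\eps$-DP.

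For \DelayTest, it suffices to show that changing one observation changes at most one bit in \eqref{eq.bits}. The only case to consider is that $x_i\notin B$ is replaced by $\bar x_i\in B$. For $t<i$ we have $\bar D(t)=D(t)$. For $t\ge i$, let $M_t=\max_{i\le s\le t}(C_s-\lfloor ps\rfloor)$. Then $D(t)=\max\{D(i-1),M_t\}$ and $\bar D(t)=\max\{D(i-1),M_t+1\}$. These are integers, so $\bar D(t)-D(t)=\mathbf 1\{M_t\ge D(i-1)\}$. This indicator is nondecreasing in $t$, so the increments of $D$ and $\bar D$ differ at most once.
\end{proof}

\subsection{Proof of optimality}

\optimality*
\begin{proof}
Fix $z$, and let $a_s(t)=\Pr[\tilde T>t\mid z_1,\ldots,z_s,0,0,\ldots]$. We show by induction on $s$ that $a_s(t)\le R_s(S(t))$ for all $t\ge s$. The case $s=0$ is the hypothesis, and a step with $z_s=0$ changes neither side.

Let $z_s=1$. The event $\tilde T>s-1$ does not depend on the $s$th bit, so $a_s(s-1)=a_{s-1}(s-1)\le N_{s-1}$. Privacy, applied to the events $\{\tilde T>t\}$ and $\{s\le\tilde T\le t\}$, gives
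\[
a_s(t)\le\min\big\{\lambda a_{s-1}(t),\ (1-1/\lambda)\,a_{s-1}(s-1)+a_{s-1}(t)/\lambda\big\}.
\]
The right side is nondecreasing in both $a_{s-1}(t)$ and $a_{s-1}(s-1)$. Since $R_{s-1}(S(t))\le N_{s-1}$, it is at most $\psi_{N_{s-1}}(R_{s-1}(S(t)))=R_s(S(t))$. Taking $s=t$ and using \eqref{eq.law} finishes the proof.
\end{proof}

\subsection{Proof of sample size and error rates}

For uniform $V$ and $k\ge1$, we have $\Pr[K(V)\ge k]=\lambda^{1-k}/(1+\lambda)$. Summing geometric series gives
\begin{equation}\label{eq.K}
2\eps\,\E[K(V)]=c,\qquad \E\big[\lambda^{2K(V)};\,K(V)\le k\big]=\frac{\lambda^{k+1}}{1+\lambda}\le\lambda^k\quad(k\ge0).
\end{equation}

\begin{lemma}\label{lem.path}
With the schedule given by \eqref{eq.sched}, on every stream and for every $t\ge0$:
\begin{itemize}
\item[(i)] $\Pr[T=t\mid z]\le\lambda^{-D(t)}\int_{\{\theta(u)=t\}}\lambda^{2K(u)}\,du$;
\item[(ii)] if $T>t$, then $\kappa t<L+2\eps K(V)+2\eps D(t)$.
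\end{itemize}
\end{lemma}
\begin{proof}
Since $\theta$ is nonincreasing, the set $\{\theta=t\}$ is the interval $(S(t),S(t-1))$ up to endpoints. Take $u$ in this interval, avoiding finitely many breakpoints. For $1\le s\le t$ we have $R_{s-1}(u)<N_{s-1}$. So each of the $D(t)$ maps that make up $R_t$ has slope $\lambda$ or $1/\lambda$ at the current image of $u$. Suppose that $j$ of them have slope $\lambda$. Each of these multiplies the image by $\lambda$, and no map decreases it. If $j\ge1$, the image just before the $j$th such map is at least $\lambda^{j-1}u$ and less than $1/(1+\lambda)$. Hence $j\le K(u)$, and $R_t'(u)=\lambda^{2j-D(t)}\le\lambda^{2K(u)-D(t)}$. Integrating and using \eqref{eq.law} gives (i).

If $T>t$, then $V<N_t\le\lambda^{D(t)}S(t)$, so $\theta(V\lambda^{-D(t)})>t$. Since $K(V\lambda^{-D(t)})\le K(V)+D(t)$, this gives (ii).
\end{proof}

\samplesize*
\begin{proof}
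Since $D(t)\ge C_t-pt$, we have $\E_0[\lambda^{-D(t)}]\le e^{-\kappa t}$. Lemma \ref{lem.path}(i) then gives
\[
\Pr\nolimits_0[T<\infty]\le\int_0^1e^{2\eps K(u)-\kappa\theta(u)}\,du\le e^{-L}=\alpha .
\]
If $p=0$, all bits are zero under $H_1$. Then $T$ has the law of $\theta(V)$, and \eqref{eq.K} gives the stated bound.

For general $p$, let $T_n=\min\{T,n\}$ and $m=\E_1[T_n]$. Under $H_1$, the process $C_t-pt$ is a martingale whose increments have variance at most $1/4$. Also $D(t)\le1+\max_{s\le t}(C_s-ps)$. Doob's $L^2$ inequality for the stopped martingale gives $\E_1[D(T_n)]\le1+\sqrt m$. We have $T\ge1$ because $S(0)=1$. Applying Lemma \ref{lem.path}(ii) at time $T_n-1$ and taking expectations,
\[
\kappa m\le L+c+\kappa+2\eps+2\eps\sqrt m .
\]
So $m$ is bounded in $n$, and the test has power one.

Now assume $q=\sqrt{\eps/\tau}\le1$, and put $y=\eps\tau m$ and $\ell=L+1$. By \eqref{eq.kappa}, $\kappa\ge\eps\tau(1-q^2/8)>0$ and $\kappa+2\eps\le3q^2$. Hence
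\[
(1-q^2/8)\,y\le\ell+3q^2+2q\sqrt y .
\]
If $y>\ell(1+3q)^2$, then dividing by $y$ and using $\ell\ge1$ gives
\[
1-\frac{q^2}8\le\frac{1+3q^2}{(1+3q)^2}+\frac{2q}{1+3q}=1-\frac{4q}{(1+3q)^2}\le1-\frac q4,
\]
which is false. So $y\le\ell(1+3q)^2$, and we let $n\to\infty$.
\end{proof}

\subsection{Proofs of the lower bounds}

Let $I=\{i_1<i_2<\cdots\}$ be a finite or infinite set of positive integers, and let $J(t)=|I\cap[1,t]|$. A \emph{chain} along $I$ is a sequence $\nu_0,\nu_1,\ldots$ of distributions on outcomes, with one step for each element of $I$, such that
\[
\nu_{k-1}/\lambda\le\nu_k\le\lambda\nu_{k-1},\qquad \nu_k(t,d)=\nu_{k-1}(t,d)\ \text{ for }t<i_k .
\]
All the $\nu_k$ have the same support. On it, define $g(t,d)=\nu_{J(t)}(t,d)/\nu_0(t,d)$.

An $\eps$-DP test and two streams $x,y$ give a chain along $\{i:x_i\ne y_i\}$. Namely, let $\nu_k$ be the output law after the first $k$ differing entries of $x$ are replaced by those of $y$. For this chain, $g=\mathcal M(y)/\mathcal M(x)$.

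\begin{lemma}\label{lem.chain}
Consider a chain, let $(T,d)\sim\nu_0$, and assume $\E[T]<\infty$. Then
\[
\eps\,\E[J(T)]\ \ge\ \E[-\log g]+c\big(1-\E[g\lambda^{-J(T)}]\big)\ \ge\ \E\big[-\log g+c(1-g^2)_+\big].
\]
\end{lemma}
\begin{proof}
By convexity, $-\log r\le\eps-c(r-1/\lambda)$ on $[1/\lambda,\lambda]$, since equality holds at both ends. Let $g_k=\nu_k/\nu_0$ and $r_k=g_k/g_{k-1}$. Using $r_k-1/\lambda\ge0$ and $\lambda^{1-k}g_{k-1}\le1$, we get
\[
-\log r_k\le\eps-c\,\lambda^{1-k}(g_k-g_{k-1}/\lambda).
\]
On $\{J(T)<k\}$ we have $g_k=g_{k-1}=g$. Since $\E[g_k]=\E[g_{k-1}]=1$, it follows that
\[
\E[g_k;J(T)\ge k]=\E[g_{k-1};J(T)\ge k]=s_k,\qquad\text{where } s_k=1-\E[g;J(T)<k].
\]
Therefore
\[
\E[-\log r_k;J(T)\ge k]\le\eps\Pr[J(T)\ge k]-c(\lambda^{1-k}-\lambda^{-k})s_k .
\]
Sum over $k\le|I|$. The left sides add up to $\E[-\log g]$, and the sum converges absolutely because $|\log r_k|\le\eps$ and $J(T)\le T$. If $I$ is finite, then $s_k=0$ for $k>|I|$. So in either case the last terms add up to $-c$ times
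\[
\sum_{k\ge1}(\lambda^{1-k}-\lambda^{-k})s_k=1-\E[g\lambda^{-J(T)}].
\]
This proves the first inequality. For the second, $\lambda^{-J(T)}\le\min\{g,1/g\}$ gives $g\lambda^{-J(T)}\le\min\{g^2,1\}$.
\end{proof}

\begin{lemma}\label{lem.tangent}
Let $G>0$ be a random variable and $E$ an event with $\E[G]\le1$, $\E[G;E]\le\alpha$ and $\Pr[E]\ge1-\beta$. If $0\le2b\alpha\le1-\beta$, then
\[
\E\big[-\log G+b(1-G^2)_+\big]\ge\kl(1-\beta,\alpha)+b\Big(1-\beta-\frac{\alpha^2}{1-\beta}\Big).
\]
\end{lemma}
\begin{proof}
Let $\phi(g)=-\log g+b(1-g^2)_+$ and $a=\alpha/(1-\beta)\le1$. Put $u_1=1-\log a+b(1+a^2)$ and $v_1=1/a+2ba$. We claim that $\phi(g)\ge u_1-v_1g$ for all $g>0$, with equality at $a$. For $g\le1$ and $y=g/a$, the difference is $y-1-\log y-ba^2(y-1)^2$. This is nonnegative because
\[
y-1-\log y\ge\frac{(y-1)^2}{2\max\{1,y\}}\ge\frac a2(y-1)^2
\]
and $2ba\le1$. For $g\ge1$ the difference is nondecreasing, which proves the claim. If $\beta=0$, taking expectations finishes the proof.

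If $\beta>0$, put $v_0=\beta/(1-\alpha)\le1$ and $u_0=1+\log v_0$. Then $\phi(g)\ge-\log g\ge u_0-v_0g$. Use the first line on $E$ and the second on its complement. Since $u_1\ge u_0$ and $v_1\ge v_0$,
\begin{align*}
\E[\phi(G)]&\ge u_0+(u_1-u_0)\Pr[E]-v_0\E[G]-(v_1-v_0)\E[G;E]\\
&\ge(1-\beta)u_1-\alpha v_1+\beta u_0-(1-\alpha)v_0=(1-\beta)\phi(a)+\beta\log v_0 .
\end{align*}
This is the stated bound.
\end{proof}

\lowerbound*
\begin{proof}
Assume $\E_1[T]<\infty$. Let $(X_i,Y_i)$ be i.i.d.\ pairs with marginals $P_1,P_0$ and $\Pr[X_i\ne Y_i]=\tau$. Run the test on $X$, and let $J$ and $g=g(T,d)$ come from the chain from $X$ to $Y$. The event $\{T\ge i\}$ is independent of $(X_i,Y_i)$, so $\E[J(T)]=\tau\E_1[T]$. Applying Lemma \ref{lem.chain} conditionally on $(X,Y)$ gives
\[
\eps\tau\,\E_1[T]\ge\E\big[-\log g+c(1-g^2)_+\big].
\]
Since $g=\mathcal M(Y)/\mathcal M(X)$, we have $\E[g]\le1$ and $\E[g;d=1]\le\alpha$. Now apply Lemma \ref{lem.tangent} with $b=c$ and $E=\{d=1\}$.
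\end{proof}

\approximate*
\begin{proof}
We may pass to a sequence along which $\eps\tau\E_1[T]\le C$ for a constant $C$. Fix a small $\zeta>0$. Truncate each test at $n=\lceil C/(\zeta\eps\tau)\rceil$, accepting $H_0$ if it has not stopped. This preserves privacy and does not increase $T$. By Markov's inequality, the errors are now at most $(\alpha,\beta+\zeta)$.

Define $\nu_k$ from $X,Y$ as before, using only the first $n$ entries. We approximate these laws by a chain $\tilde\nu_k$ with $\tilde\nu_0=\nu_0$, using the standard device of clipping probability ratios. Let $e_k=\|\tilde\nu_k-\nu_k\|_1$. Given $\tilde\nu_{k-1}$, let $r$ be $\nu_k/\nu_{k-1}$ clipped to $[1/\lambda,\lambda]$, with $r=1$ where $\nu_{k-1}=0$. Then $r=1$ on outcomes with $t<i_k$, and $(\eps,\delta)$-DP gives $\|r\nu_{k-1}-\nu_k\|_1\le2\delta$. Hence
\[
\|r\tilde\nu_{k-1}-\nu_k\|_1\le\lambda e_{k-1}+2\delta,\qquad
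\Big|\sum(r-1)\tilde\nu_{k-1}\Big|\le(\lambda-1)e_{k-1}+2\delta .
\]
If $r\tilde\nu_{k-1}$ has mass above one, lower the values $r>1$ toward $1$ until the mass is one. If it has mass below one, raise the values $r<1$ in the same way. Call the result $\tilde\nu_k$. This is a valid chain step, and
\[
e_k\le(2\lambda-1)e_{k-1}+4\delta\le\lambda^2e_{k-1}+4\delta .
\]
So every $e_k$ is at most $4\delta n\lambda^{2n}$, which tends to zero because $\eps n$ is bounded and $\delta=o(\eps)$.

For small $\eps$, the function $g$ of the new chain therefore satisfies $\E[g]\le1$ and $\E[g;d=1]\le\alpha+\zeta$. The proof of Theorem \ref{thm.lower} now applies with errors $(\alpha+\zeta,\beta+\zeta)$. Let $\eps\to0$ and then $\zeta\to0$.
\end{proof}

\everylevel*
\begin{proof}
Assume $\E_1[T]<\infty$. Repeat the coupling in the proof of Theorem \ref{thm.lower}, now with $Y_i\sim Q$ and $\Pr[X_i\ne Y_i]=w$. Let
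\[
G=g\Big/\prod_{i\le T}\frac{dQ}{dP_0}(Y_i).
\]
Wald's identity and the first inequality of Lemma \ref{lem.chain} give
\[
\big(\KL(Q\|P_0)+\eps w\big)\E_1[T]\ge\E[-\log G]+c\big(1-\E[g\lambda^{-J(T)}]\big).
\]
A change of measure gives $\E[G;T=t,d=j]\le\Pr_0[T=t,d=j]$. So Lemma \ref{lem.tangent} with $b=0$ yields $\E[-\log G]\ge\kl(1-\beta,\alpha)$.

The probability of $\{T\le n,d=j\}$ depends on only $n$ entries, so it varies by a factor of at most $\lambda^n$ between any two streams. Comparing with a stream from $P_0$ for $j=1$ and from $P_1$ for $j=0$, we get $\mathcal M(y)(T\le n)\le(\alpha+\beta)\lambda^n$ for every $y$. Splitting according to whether $T\le n$,
\[
\E[g\lambda^{-J(T)}]\le(\alpha+\beta)\lambda^n+\E[\lambda^{-J(n)}]=(\alpha+\beta)\lambda^n+(1-w+w/\lambda)^n .
\]
This proves the inequality. For the last statement, take the minimizer $Q$ from Theorem \ref{thm.known}. It differs from $P_1$, so $w>0$. Let $\alpha,\beta\to0$ and then $n\to\infty$.
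\end{proof}

\nested*
\begin{proof}
Here $p=0$ and $e^{-\kappa}=1-\tau+\tau/\lambda$. Let $Q$ have density $e^\kappa\lambda^{-\mathbf 1_B}f_0$. Outside $B$ this equals $e^\kappa(1-\tau)f_1\le f_1$, so $w=\TV(Q,P_1)=Q(B)>0$. Also $\KL(Q\|P_0)=\kappa-\eps w$. Together with \eqref{eq.kappa}, this gives $\mathfrak R_\eps=\kappa$. The two bounds follow from Theorem \ref{thm.rate}, applied with this $Q$, and Theorem \ref{thm.sample}.

An $\eps$-DP test of power one gives each outcome $(t,0)$ probability zero on some stream, and hence on every stream. Its Type I error is therefore $\Pr_0[T<\infty]$. Given bits $z$, draw $x_i\sim P_1$ if $z_i=0$ and $x_i\sim P_B$ if $z_i=1$, independently, and run the test on $x$. This is an $\eps$-DP stopping rule on bits. It reproduces the law of $T$ under $H_1$ on the all-zero stream, and the law under $H_0$ on i.i.d.\ Bernoulli$(\tau)$ bits. Apply Theorem \ref{thm.opt} with $S(t)=\Pr_1[T>t]$, average over the bits, and let $t\to\infty$.
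\end{proof}

\subsection{Proof of the two-sided bound}

\twosided*
\begin{proof}
Let $T_1$ be the stopping time of \DelayTest$((1-3\gamma)\alpha)$. Let $T_0$ be that of \DelayTest$((1-3\gamma)\beta)$, with the hypotheses exchanged and $B$ replaced by its complement. We index their parameters in the same way, so $L_0,L_1\ge4\log(1/\gamma)$. Put
\[
n_j=\Big\lfloor\frac{L_j+2\log(1/\gamma)}{\kappa_j}\Big\rfloor,\qquad n=\max\{n_0,n_1\},\qquad F_j(x)=\Pr[T_j\le n_j\mid x].
\]

\emph{Step 1: $\min\{F_0(x),F_1(x)\}\le\gamma$ on every stream.} Let $t_*=\lceil4\log(1/\gamma)/(\eps\tau)\rceil$. Since $\kappa_j\le\eps\tau$, we have $\theta_j(u)\ge t_*$ for all $u$. Also $\theta_j(u)\le n_j$ implies $\lambda^{K(u)}\le1/\gamma$. So Lemma \ref{lem.path}(i) and \eqref{eq.K} give $F_j(x)\le\gamma^{-1}\lambda^{-D_j(t_*)}$. On every stream,
\[
D_1(t)+D_0(t)\ge(C_t-pt)+\big((p+\tau)t-C_t\big)=\tau t .
\]
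Hence $\lambda^{-D_j(t_*)}\le\gamma^2$ for at least one $j$.

\emph{Step 2: $\Pr_j[T_j>n_j]\le\gamma$ for small $\eps$.} By Lemma \ref{lem.path}(ii), $T_j>n_j$ implies
\[
\eps K(V)>\log(1/\gamma)-\kappa_j/2-\eps D_j(n_j).
\]
The last two terms tend to zero in probability under $H_j$, since $\E_j[D_j(n_j)]\le1+\sqrt{n_j}=O(\eps^{-1/2})$. For $s>0$ we have $\Pr[\eps K(V)>s]\to e^{-s}/2$. So $\limsup\Pr_j[T_j>n_j]\le\gamma/2$.

\emph{Step 3: the test and its privacy.} Cut the stream into blocks of length $n$. On a block $x$, halt at its $t$th entry with verdict $j$ with probability $(1-2\gamma)\Pr[T_j=t\mid x]$, for $1\le t\le n_j$. Move to the next block with the remaining probability
\[
A(x)=2\gamma+(1-2\gamma)\big(1-F_1(x)-F_0(x)\big).
\]
By Step 1, $A(x)\ge\gamma$, so this defines a sequential test.

Let $x'$ be a neighbor of $x$. By Theorem \ref{thm.priv}, each halting probability changes by a factor of at most $\lambda$. To handle $A$, suppose $F_0(x)\le\gamma$; the other case is symmetric. Then
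\begin{align*}
A(x')&\le2\gamma+(1-2\gamma)\big(\lambda(1-F_1(x))-F_0(x)/\lambda\big)\\
&=\lambda A(x)-2\gamma(\lambda-1)+(1-2\gamma)(\lambda-1/\lambda)F_0(x)\ \le\ \lambda A(x),
\end{align*}
because $\lambda-1/\lambda\le2(\lambda-1)$. The probability of any outcome of the whole test is a product with one factor for each block used. One observation affects at most one factor, so the test is $\eps$-DP.

\emph{Step 4: errors and sample size.} Under either hypothesis, Step 2 shows that a block ends in the correct verdict with probability at least $(1-2\gamma)(1-\gamma)\ge1-3\gamma$. The expected number of blocks is therefore at most $1/(1-3\gamma)$. Under $H_0$, each block rejects with probability at most $(1-3\gamma)\alpha$, so the Type I error is at most $\alpha$. The Type II error is at most $\beta$ in the same way.

Under $H_j$, a block uses at most $\E_j[T_j]+3\gamma n$ observations in expectation. By Theorem \ref{thm.sample} and \eqref{eq.kappa},
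\[
\limsup_{\eps\to0}\eps\tau\,\E_j[T]\le\frac{L_j+1+3\gamma\big(\max\{L_0,L_1\}+2\log(1/\gamma)\big)}{1-3\gamma}.
\]
Since $L_1=\log(1/\alpha)+O(\gamma)$ and $L_0=\log(1/\beta)+O(\gamma)$, the theorem follows.
\end{proof}

\end{document}
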